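\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\StC}{\mathrm{St}_{\mathbb C}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\tO}{\tilde O}
\newcommand{\tX}{\tilde X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}

\title{Global Convergence of the Stochastic Variance Reduced\\ Riemannian Eigensolver from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SVRRG-EIGS algorithm of Xu and Ke computes the top $k$ eigenvectors of an average of $L$ matrices of size $n\times n$. Its known guarantee needs a warm start, a positive eigen-gap $\tau$, a learning rate at most proportional to $\tau$, and epochs of length $\Omega(k^2/\tau^2)$. We remove all four requirements. From a uniformly random start, with no added noise and no auxiliary solver, the algorithm converges with high probability whenever its learning rate $\alpha$ and epoch length $m$ satisfy $\alpha\sqrt m\le1/\mathrm{poly}(k,\log)$. Up to factors polynomial in $k$ and in logarithms, it finds the eigenspace to accuracy $\varepsilon$ with $(L+\sqrt L/\tau)\log(1/\varepsilon)$ component products. Without any gap, it reaches objective error $\varepsilon$ with $L+\sqrt L/\varepsilon$ products. The result also holds for VR-PCA, whose previous bound from a uniformly random start was of order $n^4/\tau^2$ and was limited to $k=1$. The proof fixes the sampling sequence and bounds the volume of the starting points whose runs linger near a saddle.
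\end{abstract}

\section{Introduction}
Variance reduction lets a stochastic eigensolver keep a fixed learning rate and converge exponentially. Shamir \cite{S15,S16} showed this for VR-PCA, and Xu and Ke \cite{XK} showed it for the Riemannian method SVRRG-EIGS. The block theorems in \cite{S16,XK} assume that the first iterate is within constant distance of the target eigenspace. They also tie the learning rate to the eigen-gap $\tau$, which makes the cost quadratic in $1/\tau$. Xu and Ke name the initialization and the gap dependence as limitations to be addressed.

Experiments suggest that much more is true. VR-PCA is run in \cite{S15} from a random start, with a learning rate of order $1/\sqrt m$ chosen without knowledge of $\tau$. The experiments in both \cite{S15} and \cite{XK} also omit an alignment step on which the block proofs rely. The available theory for a random start \cite{S16} covers only $k=1$ and needs a learning rate of order $\tau/n^3$. Improving it is posed there as an open problem.

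We prove global convergence in the regime of these experiments, up to factors polynomial in $k$ and in logarithms (Theorem~\ref{thm:global}). The theorem covers every $k$, both algorithms, and matrices with no eigen-gap. To our knowledge it is the first guarantee for either algorithm from a uniformly random start in which the dimension enters only through logarithms. We also sharpen the warm-start theorem of \cite{XK} in its own setting, removing $k$ and $\tau$ from the conditions on the parameters (Theorem~\ref{thm:local}).

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:thm} states the results and outlines the argument. Sections~\ref{sec:rel} and~\ref{sec:con} contain related work and concluding remarks. All proofs are in the appendix.

\section{Preliminaries and Notations}\label{sec:pre}
\subsection{Matrix Eigen-decomposition}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Throughout,
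\[
A=\frac1L\sum_{l=1}^LA^{(l)}\in\R^{n\times n}\ \text{ is symmetric},\qquad \max_l\|A^{(l)}\|_2\le1 .
\]
The components need not be symmetric. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. For $1\le k<n$, put $V=[u_1,\dots,u_k]$, $V_\perp=[u_{k+1},\dots,u_n]$ and $\tau=\lambda_k-\lambda_{k+1}\ge0$. The task is to maximize $f(X)=\frac12\tr(X^\top AX)$ over the Stiefel manifold $\St=\{X\in\R^{n\times k}:X^\top X=I\}$. The maximum is $f^*=f(V)$. The distance to the eigenspace is measured by $\Theta(X)=k-\|V^\top X\|^2$.

\subsection{Riemannian Gradient and Retraction}
The Riemannian gradient, the tangent projection and the polar factor are
\[
G(X)=(I-XX^\top)AX,\qquad P_X(U)=U-\tfrac12X(X^\top U+U^\top X),\qquad \pi(Y)=Y(Y^\top Y)^{-1/2}.
\]
The retraction in \cite{XK} sends a tangent vector $U$ at $X$ to $\pi(X+U)$.

\section{SVRRG-EIGS}\label{sec:alg}
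We number the iterates $X_0,X_1,\dots$ consecutively across epochs of length $m$. At step $t$ the snapshot is $\tX=X_{m\lfloor t/m\rfloor}$. An index $y_t$ is drawn uniformly and independently, and we set $E_t=A^{(y_t)}-A$. Algorithm~1 of \cite{XK}, applied to $f$, is
\begin{equation}\label{eq:alg}
\begin{gathered}
X_{t+1}=\pi\big(X_t+\alpha G(X_t)+\alpha W(X_t,\tX)[E_t]\big),\\
W(X,\tX)[E]=P_X\big((I-XX^\top)EX-(I-\tX\tX^\top)E\tX\big).
\end{gathered}
\end{equation}
An epoch costs $O(L+m)$ \emph{component products}, that is, products of some $A^{(l)}$ with an $n\times k$ matrix.

Iteration \eqref{eq:alg} is the one used in the experiments of \cite{XK}. Their proof concerns the \emph{aligned variant}, in which $\tX$ is replaced at each step by $\tX B_t$, where the orthogonal matrix $B_t$ minimizes $\|X_t-\tX B_t\|$. We also consider VR-PCA \cite{S15,S16} without alignment:
\begin{equation}\label{eq:vrpca}
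X_{t+1}=\pi\big(X_t+\alpha AX_t+\alpha E_t(X_t-\tX)\big).
\end{equation}
For this iteration we define $W(X,\tX)[E]=P_X(E(X-\tX))$.

\section{Theoretical Analysis}\label{sec:thm}
\begin{theorem}\label{thm:global}
There are absolute constants $C_1,C_2$ with the following property. Let $m,S\ge1$ be integers, $T=mS$, $\varphi\in(0,1)$, $\beta\in(0,\frac12]$ and $\Lambda=\lceil C_1k\log(nT/\varphi)\rceil$. Run \eqref{eq:alg} or \eqref{eq:vrpca} for $S$ epochs from a uniformly random $X_0\in\St$, with a fixed learning rate satisfying
\begin{equation}\label{eq:cond}
0<\alpha\sqrt m\le\beta\Lambda^{-C_2}.
\end{equation}
Then both of the following hold with probability at least $1-\varphi$.
\begin{enumerate}
\item[(i)] Whatever the value of $\tau\ge0$,
\[
\frac1T\sum_{t=0}^{T-1}\big(f^*-f(X_t)\big)\le\frac{\Lambda^7}{\alpha T}.
\]
\item[(ii)] If $\tau>0$, put $s_0=\lceil\Lambda^7/(\alpha\tau m)\rceil$ and $s_1=\lceil\log(2/\beta)/(\alpha\tau m)\rceil$. Then
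\[
\Theta(X_{sm})\le\beta^{2\lfloor(s-s_0)/s_1\rfloor}\qquad\text{for all }s_0\le s\le S.
\]
\end{enumerate}
\end{theorem}

Theorem~4.1 of \cite{XK} assumes $\tau>0$ and imposes four conditions: $\Theta(X_0)<\frac12$, $\alpha=O(\tau\varphi^2/k^2)$, $m=\Omega(1/(\alpha\tau))$, and an upper bound on $\alpha\sqrt m$. Only a condition of the last kind remains in \eqref{eq:cond}. Take $m=L$, $\beta=\frac12$ and the largest permitted $\alpha$. Then $\Theta\le\varepsilon$ is reached after
\begin{equation}\label{eq:cost}
O\Big(\Big(L+\Lambda^{C_2+7}\frac{\sqrt L}{\tau}\Big)\log\frac2\varepsilon\Big)
\end{equation}
component products, with no separate cost for initialization. An average objective error of $\varepsilon$ takes $O(L+\Lambda^{C_2+7}\sqrt L/\varepsilon)$ products. The learning rate is set from $n,k,m,\varphi$ and the logarithm of the budget $T$, without knowledge of $\tau$.

The exponent $C_2$ produced by our proof is large, and we have not optimized it. In the setting of \cite{XK}, with alignment and a warm start, no factor of $\Lambda$ is needed.

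\begin{theorem}\label{thm:local}
There is an absolute constant $C_3$ with the following property. Let $\tau>0$, $\varphi\in(0,1)$ and $\Theta(X_0)\le\frac12$. Run the aligned variant of \eqref{eq:alg} with $0<\alpha\sqrt m\le\sqrt\varphi/(2C_3)$. With probability at least $1-\varphi$, for all $s\ge0$,
\[
\Theta(X_{sm})\le\frac2\varphi\,\varrho^s,\qquad \varrho=1-(1-C_3\alpha\sqrt m)(1-e^{-2\alpha\tau m}).
\]
\end{theorem}

For constant $\varphi$ and $m=L$ this gives $O((L+\sqrt L/\tau)\log(2/\varepsilon))$ products, for all $n$ and $k$. Note that $\sqrt L/\tau\le L+1/\tau^2$, whereas the conditions of \cite{XK} force $\Omega(L+k^2/\tau^2)$ products per epoch.

The proof of Theorem~\ref{thm:global} treats one iteration, one epoch and one run in turn. The first two parts show that, for a typical sampling sequence, the algorithm tracks the gradient flow of $f$ over long windows, uniformly in the starting point. Tracking alone does not give convergence, because its error can far exceed the initial overlap of order $n^{-1/2}$ with the eigenspace. The third part therefore shows that a failing run must stall near a saddle, and that few starting points stall. We construct a flow on the set of runs that nearly preserves volume and moves each stalled run along an unstable direction of its saddle. This flow carries the stalling starting points onto many disjoint sets of comparable volume.

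\section{Related Work}\label{sec:rel}
The closest results are \cite{XK,S15,S16}. For $k=1$ and squared initial overlap $\zeta$, Shamir \cite{S16} bounds the burn-in of VR-PCA by $O(\tau^{-2}\zeta^{-4})$ steps. A uniform start has $\zeta\approx1/n$, and a preliminary power step improves this when $A$ has low numerical rank. He also asks whether alignment and the quadratic gap dependence are needed. Theorem~\ref{thm:global} dispenses with the former and replaces the latter by \eqref{eq:cost}. The analysis of Riemannian SVRG in \cite{ZRS} treats $k=1$ through a gradient dominance constant that grows linearly with $n$. Kim and Klabjan \cite{KK} prove global convergence for other variance reduced methods, measured by a ratio of expectations. The incremental Grassmannian method of \cite{WHW} converges linearly from a prescribed basin. For deterministic gradient methods see \cite{XL,AV}.

Other algorithms do have efficient global guarantees. Oja's method can supply a warm start at a cost quadratic in $1/\tau$ \cite{AL17,HNW}. Its analyses use a product of independent matrices, a structure that \eqref{eq:alg} and \eqref{eq:vrpca} lack. For covariance matrices, accelerated shift-and-invert methods \cite{G+,AL16} use $L+L^{3/4}/\sqrt\tau$ vector products per eigenvector, up to logarithms. That is better than \eqref{eq:cost} when $\tau\ll L^{-1/2}$, and we do not claim to improve on those nested methods. Learning rates of order $1/\sqrt m$ appear for convex sums of non-convex functions in \cite{A18}.

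On general objectives, random initialization does not ensure a fast escape from saddles \cite{Du}. The usual remedy injects noise and compares two coupled runs \cite{Jin,Ge,HG}. Lemma~\ref{lem:two} adapts that comparison, while Lemmas~\ref{lem:lin} and~\ref{lem:vol} take the place of the injected noise. A pathwise approach to saddle avoidance is also developed in \cite{Q+}. We use several classical devices: Young's integration estimate \cite{Young}, Kato's transport equation \cite{Kato}, the Alekseev--Gr\"obner telescoping formula, and the forward--backward splitting from proofs of the shadowing lemma. A determinant potential related to our use of exterior powers appears in \cite{DOR}.

\section{Conclusion}\label{sec:con}
SVRRG-EIGS and VR-PCA converge from a random start, for every block size, with a fixed learning rate chosen without the eigen-gap. It remains open to find the best power of $\Lambda$ in \eqref{eq:cond}. Our global proof also does not cover the aligned variant, whose update is discontinuous where $X_t^\top\tX$ is singular.

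\appendix
\section*{APPENDIX: Supplementary Material}
\section{Useful Lemmas}\label{app:A}
\subsection{Definitions and Basics}
\paragraph{Conventions.} Put
\[
\eta=\alpha\sqrt m,\qquad \rho=\Lambda^{-2},\qquad \gamma=10^{-4}/k .
\]
We write $x\lesssim y$ or $x=\tO(y)$ if $\|x\|\le\Lambda^Cy$ for an absolute constant $C$ \emph{that does not depend on $C_1$ or $C_2$}. A number $r>0$ is \emph{admissible} if $1/r\lesssim1$. We take $C_1$ large, so that $\Lambda$ is large and $k^2\rho\le C_1^{-2}$ is small. We take $C_2$ so large that each quantity $\tO(\eta)$ below is smaller than any fixed power of $1/\Lambda$ with which it is compared. Note that $\alpha\le\eta$. Derivatives and other linear maps on matrix spaces carry the operator norm.

\paragraph{Exterior powers.} Let $\xi(X)=x_1\wedge\dots\wedge x_k$ be the exterior product of the columns of $X$, so that $\xi(X)^\top\xi(Y)=\det(X^\top Y)$. An $n\times n$ matrix $B$ acts on the exterior power by
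\[
B^\wedge(x_1\wedge\dots\wedge x_k)=\sum_ix_1\wedge\dots\wedge Bx_i\wedge\dots\wedge x_k,\qquad \|B^\wedge\|_2\le k\|B\|_2 .
\]
Write $B\cdot X=(I-XX^\top)BX$. For $X\in\St$,
\begin{equation}\label{eq:split}
B^\wedge\xi(X)=\tr(X^\top BX)\,\xi(X)+D\xi(X)[B\cdot X].
\end{equation}
The two terms are orthogonal, and the second has norm $\|B\cdot X\|$. Also $D\xi(X)[X\Omega]=0$ for skew $\Omega$. If $X,Y\in\St$ have principal angles $\theta_i$, then $|\xi(X)^\top\xi(Y)|=\prod\cos\theta_i$, and therefore
\begin{equation}\label{eq:proc}
\min_{O^\top O=I}\|X-YO\|^2=2\sum_i(1-\cos\theta_i)\le\min\Big\{2\sum_i\sin^2\theta_i,\ k\|\xi(X)-\xi(Y)\|^2\Big\}.
\end{equation}
Let $\cH=2f^*I-A^\wedge$ and $v=\xi(V)$. Then $0\preceq\cH\preceq2kI$, $\cH v=0$, and $\cH\succeq\tau I$ on $v^\perp$. On $\St$ we have $\xi^\top\cH\xi=2(f^*-f)$.

\paragraph{The gradient flow.} Let $\Phi_\sigma$ be the flow of $\dot X=G(X)$, and put $\psi_h(X)=\|e^{-h\cH}\xi(X)\|$ for $X\in\St$. The matrices $\Phi_\sigma(X)$ and $e^{\sigma A}X$ have the same column space. For orthogonal $O$,
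\[
\Phi_\sigma(XO)=\Phi_\sigma(X)O,\qquad \xi(\Phi_\sigma X)=e^{-\sigma\cH}\xi(X)/\psi_\sigma(X).
\]
The function $h\mapsto\log\psi_h(X)$ is convex and nonincreasing, and it vanishes at $0$. Hence
\begin{equation}\label{eq:psi}
\psi_{2h}\ge\psi_h^2,\qquad \psi_h(\Phi_\sigma X)=\psi_{h+\sigma}(X)/\psi_\sigma(X)\ge\psi_h(X).
\end{equation}
In particular, $\cD_h=\{X\in\St:\psi_h(X)\ge\frac12\}$ is forward invariant. We always take $0<h\le T$.

\paragraph{Complex neighborhoods.} We obtain derivative bounds from bounds at complex points. Let $\StC=\{X\in\mathbb C^{n\times k}:X^\top X=I\}$, where the transpose involves no conjugation. The map $\pi$ is holomorphic within distance $\frac14$ of $\St$ and takes values in $\StC$. At points $X\in\StC$ it satisfies $\pi(X)=X$ and $D\pi(X)=P_X$. Off $\StC$, the symbol $\Phi_\sigma$ means $\Phi_\sigma\circ\pi$. Let $\cU_h(r)$ be the open $r$-neighborhood of $\cD_h$ in $\mathbb C^{n\times k}$.

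We use \emph{Cauchy's estimates} in the following form. Suppose $g$ is holomorphic and bounded by $b$ on the $r$-neighborhood of a set, with $r$ admissible. Then on the $r/2$-neighborhood, $g$, $Dg$ and $D^2g$ are bounded and Lipschitz with constants $\tO(b)$. The derivative bounds follow by restricting to complex lines, so they are dimension-free. For two points at distance at least $r/4$, the Lipschitz bounds follow from boundedness.

\paragraph{The sampling sequence.} The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} states that independent, centered, symmetric $d\times d$ matrices $B_1,\dots,B_j$ with $\|B_i\|_2\le b$ satisfy $\Pr(\lambda_{\max}(\sum B_i)\ge x)\le de^{-x^2/(8jb^2)}$. Apply it to the symmetric dilations of the $E_t$ and take a union bound. With probability at least $1-\varphi/2$,
\begin{equation}\label{eq:good}
\Big\|\sum_{t\in I}E_t\Big\|_2\lesssim\sqrt{|I|}\qquad\text{for every integer interval }I\subset[0,2T).
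\end{equation}
Here the run is extended to $2T$ steps for convenience. In Appendix~\ref{app:B} the sequence $(E_t)$ is fixed and satisfies \eqref{eq:good}, so only $X_0$ is random.

\subsection{Lemmas}
\begin{lemma}\label{lem:flow}
There is an admissible $r$ such that $\Phi_\sigma$ is holomorphic on $\cU_h(r)$ for $0\le\sigma\le2h$. If $X^*\in\cD_h$ and $\|X-X^*\|<r$, then
\[
\|\Phi_\sigma(X)-\Phi_\sigma(X^*)\|\lesssim\|X-X^*\|,\qquad \|\partial_\sigma\Phi_\sigma(X)\|\lesssim\frac1{1+\sigma}.
\]
\end{lemma}
\begin{proof}
Put $\xi_0=\xi(\pi X)$ and $Q_\sigma(X)=\xi_0^\top e^{-2\sigma\cH}\xi_0$. By \eqref{eq:psi}, $Q_\sigma(X^*)\ge\frac1{16}$. Since $\|e^{-2\sigma\cH}\|_2\le1$, a small admissible $r$ gives $|Q_\sigma(X)-Q_\sigma(X^*)|\le\frac1{32}$. Thus $\xi_\sigma=e^{-\sigma\cH}\xi_0/\sqrt{Q_\sigma}$ is holomorphic in $X$ and bounded. From $\|\cH e^{-\sigma\cH}\|_2\le\min(2k,1/\sigma)$ we get $\|\partial_\sigma\xi_\sigma\|\lesssim1/(1+\sigma)$.

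Define an $n\times n$ matrix $P(\sigma)$ by $\tr(BP(\sigma))=\xi_\sigma^\top B^\wedge\xi_\sigma$ for all $B$, and let $K_\sigma=\dot PP-P\dot P$. By duality, $\|P\|\lesssim1$ and $\|\dot P\|,\|K_\sigma\|\lesssim1/(1+\sigma)$. After halving $r$, Cauchy's estimates give $\|K_\sigma-K_\sigma^*\|\lesssim\|X-X^*\|/(1+\sigma)$, where stars refer to $X^*$.

Let $X(\sigma)$ solve $\dot X=G(X)$ from $\pi X$. While it exists, it stays in $\StC$, and its exterior product is a multiple of $e^{-\sigma\cH}\xi_0$ with $\xi^\top\xi=1$. This product therefore equals $\xi_\sigma$, so $P(\sigma)=X(\sigma)X(\sigma)^\top$. As $X^\top G(X)=0$ on $\StC$, it follows that $\dot X(\sigma)=K_\sigma X(\sigma)$. The matrix $K_\sigma^*$ is real and skew, so
\[
\tfrac{d}{d\sigma}\|X(\sigma)-X^*(\sigma)\|\le\|K_\sigma-K_\sigma^*\|\,\big(1+\|X(\sigma)-X^*(\sigma)\|\big).
\]
Since $\int_0^{2h}d\sigma/(1+\sigma)\lesssim1$, Gronwall's inequality gives the first bound for a smaller admissible $r$, and it excludes blow-up. The second bound follows from $\dot X=K_\sigma X$. Solutions of a polynomial differential equation depend holomorphically on their initial values.
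\end{proof}

Fix this $r$, small enough that all the points $\Phi_\sigma(X)$ above lie within $1/(10k)$ of $\St$. Denote the length of a flow line by $\ell_\delta(X)=\int_0^\delta\|\partial_\sigma\Phi_\sigma(X)\|\,d\sigma$. It is $\tO(1)$ for $X\in\cU_h(r)$ and $\delta\le2h$.

\begin{lemma}\label{lem:pseudo}
Let $y_{j+1}=\Phi_\delta(y_j)+d_j$ for $0\le j<J$, where $J\delta\le2h$. Suppose all these points $y_j$ and $\Phi_\delta(y_j)$, and also $y_J$, lie in $\StC\cap\cU_h(r/2)$. Then $\|y_J-\Phi_{J\delta}(y_0)\|\lesssim\sum_j\|d_j\|$, and for $p\in\{1,2\}$,
\[
\Big(\sum_{j<J}\ell_\delta(y_j)^p\Big)^{1/p}\lesssim\ell_{J\delta}(y_0)+\Big(\sum_{j<J}\|d_j\|^p\Big)^{1/p}.
\]
\end{lemma}
\begin{proof}
For $\sigma+j\delta\le J\delta$, telescoping gives
\[
\Phi_\sigma(y_j)=\Phi_{\sigma+j\delta}(y_0)+\sum_{i<j}\big[\Phi_{\sigma+(j-i-1)\delta}(y_{i+1})-\Phi_{\sigma+(j-i-1)\delta}(\Phi_\delta y_i)\big].
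\]
By Lemma~\ref{lem:flow} and Cauchy's estimates, $\Phi_\sigma$ and $\partial_\sigma\Phi_\sigma$ have Lipschitz constants $\tO(1)$ and $\tO(1/(1+\sigma))$. Taking $j=J$ and $\sigma=0$ proves the first claim. Differentiating in $\sigma$ and integrating the norm over $[0,\delta]$ gives
\[
\ell_\delta(y_j)\lesssim\ell_{(j+1)\delta}(y_0)-\ell_{j\delta}(y_0)+\sum_{i<j}\kappa_{j-i-1}\|d_i\|,\qquad \kappa_i=\int_{i\delta}^{(i+1)\delta}\frac{d\sigma}{1+\sigma}.
\]
Since $\sum_{i<J}\kappa_i\lesssim1$, convolution with $\kappa$ has norm $\tO(1)$ on $\ell^p$.
\end{proof}

Call $\Xi\in\R^{n\times n}$ \emph{upper triangular} if $u_i^\top\Xi u_{i'}=0$ whenever $\lambda_i<\lambda_{i'}$. The next lemma finds an unstable direction of this form near any saddle.

\begin{lemma}\label{lem:unstable}
Let $M=e^{-h\cH}$ and $\mu\in[0.9,0.999]$. Let $\Pi$ be the spectral projector of $M$ for the eigenvalues that are at least $\mu e^\gamma$. Suppose $X\in\St$ and $\|(M-\mu)\xi(X)\|\le\rho$. Then there is an upper triangular $\Xi$ with $\|\Xi\|\le1$ such that $\zeta=D\xi(X)[\Xi\cdot X]$ satisfies $\|\zeta\|\le1$ and $\|\Pi\zeta\|\ge0.9$.
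\end{lemma}
\begin{proof}
Let $\xi=\xi(X)$, $\bar X=\Phi_h(X)$, $\bar G=G(\bar X)$ and $\bar\xi=\xi(\bar X)=M\xi/\|M\xi\|$. Then $\|\bar\xi-\xi\|\le3\rho$. The inequality $|x\log(x/\mu)|\le2|x-\mu|$ on $(0,1]$ gives $\|(h\cH+\log\mu)\bar\xi\|\le3\rho$. By \eqref{eq:split}, with $\bar e=2(f^*-f(\bar X))$,
\[
h\|\bar G\|\le3\rho,\qquad |h\bar e+\log\mu|\le3\rho .
\]
The symmetric matrix $A_0=A-\bar G\bar X^\top-\bar X\bar G^\top$ satisfies $h\|A-A_0\|_2\le3\rho$. It leaves the column space of $\bar X$ invariant and has trace $2f^*-\bar e$ there. By Weyl's inequality, the sum of its top $k$ eigenvalues exceeds this trace by at least $(10^{-3}-6k\rho)/h\ge2k\gamma/h$. At most $k$ exchanges of eigenvalues account for this excess. Hence $A_0$ has unit eigenvectors $x$ in that column space and $w$ orthogonal to it, where the eigenvalue of $w$ exceeds that of $x$ by $\gamma'/h$ for some $\gamma'\ge2\gamma$.

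Put $\Xi_0=wx^\top$. Then $\|h(A\Xi_0-\Xi_0A)-\gamma'\Xi_0\|\le6\rho$. Reading this in the eigenbasis of $A$ shows that the upper triangular part $\Xi$ of $\Xi_0$ satisfies $\|\Xi-\Xi_0\|\le3\rho/\gamma$. Clearly $\|\zeta\|\le\|\Xi\|\le1$.

The vector $\zeta_0=\Xi_0^\wedge\bar\xi$ is a unit eigenvector of $A_0^\wedge$ with eigenvalue $2f^*-\bar e+\gamma'/h$. Thus $\|(h\cH+\log\mu+\gamma')\zeta_0\|\le6k\rho$. On the range of $I-\Pi$ we have $h\cH+\log\mu+\gamma'\succeq\gamma$, so $\|(I-\Pi)\zeta_0\|\le6k\rho/\gamma$. Finally, $\zeta=(I-\xi\xi^\top)\Xi^\wedge\xi$ and $\zeta_0=(I-\bar\xi\bar\xi^\top)\Xi_0^\wedge\bar\xi$ differ by at most $9k\rho+3k\rho/\gamma$. These errors are $O(k^2\rho)$, and their sum is below $0.1$ for large $C_1$.
\end{proof}

\section{Main Proof}\label{app:B}
\subsection{One Iteration Analysis}
For both algorithms, $W(X,\tX)[E]$ is linear in $E$ and vanishes when $X=\tX$. Near $\St$ it is bounded, and Lipschitz in $(X,\tX)$, with constants $\tO(\|E\|_2)$.

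\begin{lemma}\label{lem:step}
Let $X\in\StC\cap\cU_h(r/3)$, and let $\tX\in\StC$ be within $r$ of $\St$. Let $X'$ be the next iterate, computed with $\|E\|_2\le2$, and put $W=W(X,\tX)[E]$. Then $\|X'-X\|\lesssim\alpha$. If $g$ is holomorphic and $\tO(1)$ on $\cU_h(r)$, then
\[
g(X')-g(\Phi_\alpha X)=\alpha Dg(X)[W]+\tO\big(\alpha\|X'-X\|+\alpha^2\|X-\tX\|\big).
\]
\end{lemma}
\begin{proof}
Write $G=G(X)$ and $X'=\pi(X(I+\alpha H)+\alpha U)$. For \eqref{eq:alg}, take $H=0$ and $U=G+W$. For \eqref{eq:vrpca}, take $H=X^\top AX$ and $U=G+E(X-\tX)$. In both cases $P_XU=G+W$, and $\pi(X(I+\alpha H))=X$ because $H$ is symmetric. Taylor expansion gives
\[
X'=X+\alpha(G+W)+\tO\big(\alpha^2(\|G\|+\|X-\tX\|)\big),\qquad \Phi_\alpha X=X+\alpha G+\tO(\alpha^2\|G\|).
\]
The first expansion implies $\|X'-X\|\lesssim\alpha$ and $\alpha\|G\|\lesssim\|X'-X\|+\alpha\|X-\tX\|$. Subtract the two expansions, and use $Dg=Dg(X)+\tO(\alpha)$ on the segment from $\Phi_\alpha X$ to $X'$.
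\end{proof}

\subsection{One Epoch Analysis}
Variance reduction makes the error of an epoch proportional to the distance traveled in it. As a result, the same estimate holds for any number of consecutive epochs.

\begin{lemma}\label{lem:epoch}
There is an admissible $r_1$ with the following property. Let $0\le a<b\le2T$ be integers with $\alpha(b-a)\le2h$. Suppose that either
\begin{enumerate}
\item[(I)] the steps $a,\dots,b-1$ lie in one epoch, or
\item[(II)] $a$ and $b$ are multiples of $m$.
\end{enumerate}
Start at time $a$ from any $X_a\in\StC\cap\cU_h(r_1)$. In case (I), let the snapshot be any $\tX\in\StC$ within $r_1$ of $\St$. In case (II), let $\tX=X_a$. Then the iterates are defined up to time $b$, and
\begin{equation}\label{eq:track}
\|X_b-\Phi_{\alpha(b-a)}(X_a)\|\lesssim\eta\,\omega,\qquad \omega:=\|X_a-\tX\|+\ell_{\alpha(b-a)}(X_a)\lesssim1 .
\end{equation}
If $X_a$ and $\tX$ are real, then also
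\begin{equation}\label{eq:energy}
\alpha\sum_{t=a}^{b-1}\big(f^*-f(X_t)\big)\le5 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:flow} and the invariance of $\cD_h$, there are admissible radii $r_1\le r_2\le r_3\le r/6$ such that, for $\sigma\le2h$, the map $\Phi_\sigma$ sends
\[
\cU_h(r_1)\to\cU_h(r_2/2),\qquad \cU_h(r_2)\to\cU_h(r_3/2),\qquad \cU_h(2r_3)\to\cU_h(r/2).
\]

\emph{Case (I).} We allow $X_a\in\cU_h(r_2)$, and we shift time so that $a=0$ and $b\le m$. It suffices to prove \eqref{eq:track} assuming $X_0,\dots,X_b\in\cU_h(2r_3)$. Indeed, \eqref{eq:track} then puts $X_b$ in $\cU_h(r_3)$, so the next iterate lies in $\cU_h(2r_3)$, and the assumption follows by induction on $b$. Define
\[
\cV=\|X_0-\tX\|+\max_{1\le q\le b}\Big(\sum_{0\le j<\lfloor b/q\rfloor}\|X_{(j+1)q}-X_{jq}\|^2\Big)^{1/2}.
\]
Note that $\|X_u-\tX\|\le\cV$ for all $u\le b$. Let $0\le t'<t\le b$. Let $g_0,\dots,g_{t-1}$ be holomorphic on $\cU_h(r)$, with $\|g_0\|_\infty+\sum_u\|g_{u+1}-g_u\|_\infty\lesssim1$. We claim that
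\begin{equation}\label{eq:young}
\Big\|\sum_{u=t'}^{t-1}\big[g_u(X_{u+1})-g_u(\Phi_\alpha X_u)\big]\Big\|\lesssim\alpha\sqrt{t-t'}\;\cV .
\end{equation}

Apply Lemma~\ref{lem:step} to each term. By Cauchy--Schwarz and $\alpha\sqrt m\le1$, the remainders sum to $\tO(\alpha\sqrt{t-t'}\,\cV)$. The main terms are $\alpha F_u[E_u]$, where $F_u[E]=Dg_u(X_u)[W(X_u,\tX)[E]]$. With $E$ measured in spectral norm,
\[
\|F_0\|\lesssim\cV,\qquad \|F_u-F_{u'}\|\lesssim\|X_u-X_{u'}\|+\cV\|g_u-g_{u'}\|_\infty .
\]
Hence $(\sum_j\|F_{(j+1)q}-F_{jq}\|^2)^{1/2}\lesssim\cV$ for every $q$. Put $[u]_i=2^i\lfloor u/2^i\rfloor$ and expand
\[
F_u=F_0+\sum_{0\le i\le\log_2m}\big(F_{[u]_i}-F_{[u]_{i+1}}\big).
\]
On the block $I_j=[j2^i,(j+1)2^i)\cap[t',t)$, the $i$-th difference is constant. It equals $0$ for even $j$ and $F_{j2^i}-F_{(j-1)2^i}$ for odd $j$. By \eqref{eq:good} and Cauchy--Schwarz, its contribution to $\sum_uF_u[E_u]$ is
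\[
\lesssim\sum_{j\text{ odd},\ I_j\ne\emptyset}\|F_{j2^i}-F_{(j-1)2^i}\|\sqrt{|I_j|}\lesssim\cV\sqrt{t-t'}.
\]
The term $F_0$ obeys the same bound, and there are $\tO(1)$ levels $i$. This proves \eqref{eq:young}.

Now take $g_u=\Phi_{\alpha(t-1-u)}$, which is allowed by Lemma~\ref{lem:flow}. The sum telescopes, giving
\begin{equation}\label{eq:defect}
\|X_t-\Phi_{\alpha(t-t')}(X_{t'})\|\lesssim\alpha\sqrt{t-t'}\;\cV .
\end{equation}
Fix $q$, and apply Lemma~\ref{lem:pseudo} with $p=2$, $y_j=X_{jq}$ and $\delta=\alpha q$. By \eqref{eq:defect}, $(\sum\|d_j\|^2)^{1/2}\lesssim\eta\cV$. Also $\|y_{j+1}-y_j\|\le\ell_\delta(y_j)+\|d_j\|$. Maximizing over $q$ yields $\cV\lesssim\omega+\eta\cV$, so $\cV\lesssim\omega$. Then \eqref{eq:defect} gives \eqref{eq:track}.

\emph{Case (II).} Let $y_j=X_{a+jm}$ and $\delta=\alpha m$. Suppose $y_0,\dots,y_{J-1}\in\cU_h(r_2)$, where $a+Jm\le b$. Case (I) gives $\|d_j\|\lesssim\eta\,\ell_\delta(y_j)$ for $j<J$. Lemma~\ref{lem:pseudo} with $p=1$ gives $\sum_{j<J}\ell_\delta(y_j)\lesssim\omega+\eta\sum_{j<J}\ell_\delta(y_j)$. Therefore
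\begin{equation}\label{eq:length}
\sum_{j<J}\ell_\delta(y_j)\lesssim\omega,\qquad \|y_J-\Phi_{J\delta}(y_0)\|\lesssim\eta\omega .
\end{equation}
In particular $y_J\in\cU_h(r_2)$, and induction on $J$ proves \eqref{eq:track}.

\emph{The objective values.} Take $g_u=g=\frac12\log Q_h$, with $Q_h$ from the proof of Lemma~\ref{lem:flow}. On $\St\cap\cU_h(r)$ we have $g=\log\psi_h\in[-\log4,0]$. By \eqref{eq:young}, summed over epochs with \eqref{eq:length} in case (II),
\[
\sum_{t=a}^{b-1}\big[g(\Phi_\alpha X_t)-g(X_t)\big]=g(X_b)-g(X_a)+\tO(\eta)\le\log4+\tO(\eta).
\]
Convexity gives $\log\psi_{h+\alpha}-\log\psi_h\ge\frac\alpha h\log\psi_h$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $-\log\psi_\alpha\ge\frac12(1-\psi_\alpha^2)\ge\alpha(f^*-f)$. By \eqref{eq:psi}, each summand is thus at least $\alpha(f^*-f(X_t))-\frac\alpha h\log4$. As $3\log4<5$, this proves \eqref{eq:energy}.
\end{proof}

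\subsection{One Run Analysis}
If $T<2\Lambda^6$, part (i) of Theorem~\ref{thm:global} follows from $f^*-f\le k$, and part (ii) is vacuous. So assume $T\ge2\Lambda^6$.

\paragraph{Phases and windows.} Let $w_0=m2^{-\lfloor\log_2m\rfloor}\in[1,2)$ and $w_i=2^iw_0$. Phase $0$ is the interval $[0,2\Lambda^6w_0]$, and phase $i\ge1$ is $[\Lambda^6w_i,2\Lambda^6w_i]$. Keep the phases that begin before $T$. They cover $[0,T]$ and end by $2T$. Cut phase $i$ into windows of length $w_i$, and round all endpoints down to integers $0=t_0<\dots<t_N$. Then
\[
N\le\Lambda^6(2+\log_2T)\le\Lambda^7/5 .
\]
Put $h_j=\alpha w_i$ if the window $[t_j,t_{j+1}]$ belongs to phase $i$. Each ratio $m/w_i$ is an integer power of two. Hence every window is of type (I) or (II), and the snapshot $\tilde Y_j$ in force at time $t_j$ is one of $Y_0,\dots,Y_j$, where $Y_j=X_{t_j}$.

Write $Y_{j+1}=\Psi_j(Y_j,\tilde Y_j)$. For type (II) the second argument is ignored. Extend $\Psi_j$ off the manifold by first applying $\pi$ to its arguments. We have $|\alpha(t_{j+1}-t_j)-h_j|\le\alpha$. By Lemma~\ref{lem:epoch} and Cauchy's estimates, on a neighborhood of $\cD_{h_j}\times\St$ of admissible radius,
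\begin{equation}\label{eq:close}
\begin{gathered}
\Psi_j-\Phi_{h_j}\ \text{ and }\ \xi\circ\Psi_j-\xi\circ\Phi_{h_j}\ \text{ are }\tO(\eta),\\
\text{as are their first two derivatives and their Lipschitz constants.}
\end{gathered}
\end{equation}

Within a phase we write $h$ for the common value of $h_j$, and we put $M=e^{-h\cH}$ and $\xi_j=\xi(Y_j)$. The phase \emph{succeeds} if $\psi_h\ge0.99$ at its last point. For $\mu\in[0.9,0.999]$, a run \emph{stalls at} $(J,\mu)$ if the windows $J,\dots,J+\Lambda-1$ belong to one phase and
\[
Y_j\in\cD_{h_j}\quad(0\le j<J+\Lambda),\qquad \|(M-\mu)\xi_j\|\le\rho\quad(J\le j<J+\Lambda).
\]

\begin{lemma}\label{lem:stall}
Either every phase succeeds and $Y_j\in\cD_{h_j}$ for all $j<N$, or the run stalls at some $(J,\mu)$ with $\mu$ a multiple of $\rho/2$.
\end{lemma}
\begin{proof}
For a unit vector $\xi$ and $\psi=\|M\xi\|$,
\[
\frac{\|M^2\xi\|^2}{\psi^2}-\psi^2=\frac{\|(M^2-\psi^2)\xi\|^2}{\psi^2}\ge\|(M-\psi)\xi\|^2 .
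\]
Put $p_j=\psi_h(Y_j)$. By \eqref{eq:close}, there is $\eta'\lesssim\eta$ such that $Y_j\in\cD_h$ implies
\begin{equation}\label{eq:mono}
p_{j+1}^2\ge p_j^2+\|(M-p_j)\xi_j\|^2-\eta'.
\end{equation}
Phase $0$ begins with $\psi_h\ge e^{-4k\alpha}\ge0.98$. By \eqref{eq:psi}, a phase that follows a successful one also begins with $\psi_h\ge0.98$. By \eqref{eq:mono}, $p_j\ge0.97$ throughout any such phase. This gives the first alternative if all phases succeed.

Otherwise, consider the first failing phase. By \eqref{eq:mono}, $0.97\le p_j\le0.995$ throughout it. The sequence $p_j^2+j\eta'$ is nondecreasing there, with total increase at most $1$. The phase contains $\Lambda^5$ disjoint blocks of $\Lambda$ windows. On one of them, starting at $J$ say, the increase is at most $\Lambda^{-5}$. On this block $\|(M-p_j)\xi_j\|\le\Lambda^{-5/2}$ and $|p_j-p_J|\le\Lambda^{-5}+\Lambda\eta'$. Let $\mu$ be a multiple of $\rho/2$ nearest to $p_J$.
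\end{proof}

Fix $(J,\mu)$, and let $\Pi$ be as in Lemma~\ref{lem:unstable}. Two stalled runs cannot be noticeably separated in the unstable directions.

\begin{lemma}\label{lem:two}
Suppose two runs $(Y_j)$ and $(Y_j')$ both stall at $(J,\mu)$. Put
\[
\Delta_j=\xi_j'-\xi_j,\quad a_j=\|\Pi\Delta_j\|,\quad b_j=\|(I-\Pi)\Delta_j\|,\quad R_j=\max_{i\le j}\|Y_i'-Y_i\|.
\]
If $b_J\le2a_J$ and $R_J\lesssim a_J$, then $a_J\le2e^{-\gamma\Lambda/2}$.
\end{lemma}
\begin{proof}
Assume $a_J>0$ and let $J\le j<J+\Lambda$. The numbers $p=\|M\xi_j\|$ and $p'=\|M\xi_j'\|$ are within $\rho$ of $\mu$. Since $\Delta_j\perp\xi_j+\xi_j'$,
\[
|p'^2-p^2|=|\Delta_j^\top(M^2-\mu^2)(\xi_j+\xi_j')|\le4\rho\|\Delta_j\|.
\]
Now $M\xi_j'/p'-M\xi_j/p=M\Delta_j/p'+(1/p'-1/p)M\xi_j$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:diff}
\|\Delta_{j+1}-\mu^{-1}M\Delta_j\|\le5\rho\|\Delta_j\|+\tO(\eta)R_j .
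\end{equation}
By \eqref{eq:proc}, some orthogonal $O$ satisfies $\|Y_j'O-Y_j\|\le\sqrt k\|\Delta_j\|$. Then $\|\Phi_h(Y_j'O)-\Phi_h(Y_j)\|\lesssim\|\Delta_j\|$, and $\|\Phi_h(Y_j')-\Phi_h(Y_j'O)\|=\|Y_j'-Y_j'O\|\le R_j+\sqrt k\|\Delta_j\|$. Hence
\begin{equation}\label{eq:R}
R_{j+1}\le(1+\tO(\eta))R_j+\tO(\|\Delta_j\|).
\end{equation}

We show by induction that $a_J\le\dots\le a_j$ and $b_j/a_j\le2+(j-J)/\Lambda\le3$. If this holds up to $j$, then $\|\Delta_i\|\le4a_j$ for $J\le i\le j$, and iterating \eqref{eq:R} gives $R_j\lesssim a_j$. The right side of \eqref{eq:diff} is then at most $21\rho a_j$. Thus
\[
a_{j+1}\ge(e^\gamma-21\rho)a_j\ge e^{\gamma/2}a_j,\qquad b_{j+1}\le e^\gamma b_j+21\rho a_j .
\]
The ratio $b_j/a_j$ increases by at most $100\rho\le1/\Lambda$, which completes the induction. Finally, $2\ge a_{J+\Lambda}\ge e^{\gamma\Lambda/2}a_J$.
\end{proof}

Next we show that such a separation can be produced by changing $Y_0$ alone, without a much larger separation at any earlier time. Let $\mathcal P=\St\times(\R^{n\times k})^J$, with points $\bY=(Y_0,\dots,Y_J)$, and define
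\[
F(\bY)=\big(Y_{j+1}-\Psi_j(Y_j,\tilde Y_j)\big)_{0\le j<J},\qquad \hat\xi(\bY)=\xi(\pi Y_J).
\]
Let $\cS\subset\{F=0\}$ be the set of initial segments of the runs that stall at $(J,\mu)$. By \eqref{eq:close} and $J\lesssim1$, the first two derivatives of $F$ and $\hat\xi$ are $\tO(1)$ on a neighborhood of $\cS$ of admissible radius.

\begin{lemma}\label{lem:lin}
At each $\bY\in\cS$, the restriction of $DF$ to the tangent space of $\mathcal P$ has a right inverse of norm $\tO(1)$. Its kernel contains a vector $\bZ$ with $\|\bZ\|\lesssim1$ and
\[
\|\Pi D\hat\xi[\bZ]\|^2-\|(I-\Pi)D\hat\xi[\bZ]\|^2\ge\tfrac12 .
\]
\end{lemma}
\begin{proof}
For $X\in\St$, $X^+=\Phi_\sigma(X)$, $B\in\R^{n\times n}$ and $\Omega\in\R^{k\times k}$, we have
\begin{equation}\label{eq:equiv}
\begin{gathered}
D\Phi_\sigma(X)[X\Omega]=\tfrac12X^+(\Omega-\Omega^\top),\\
(I-X^+X^{+\top})\,D\Phi_\sigma(X)[B\cdot X]=(e^{\sigma A}Be^{-\sigma A})\cdot X^+ .
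\end{gathered}
\end{equation}
The first identity follows from $D\pi=P_X$ and $\Phi_\sigma(XO)=X^+O$. For the second, note that $\Phi_\sigma(e^{xB}X)$ has the same column space as $\exp(xe^{\sigma A}Be^{-\sigma A})X^+$, and differentiate at $x=0$.

Let $\mathbf U=(U_0,\dots,U_{J-1})\in(\R^{n\times k})^J$ and an upper triangular $\Xi$ be given. We solve
\[
\Xi_{j+1}=e^{h_jA}\Xi_je^{-h_jA}+U_jY_{j+1}^\top\qquad(0\le j<J)
\]
entrywise in the eigenbasis of $A$. Conjugation multiplies entry $(i,i')$ by $e^{h_j(\lambda_i-\lambda_{i'})}$. For entries with $\lambda_i<\lambda_{i'}$, we solve forward from the value $0$ at $j=0$. For the other entries, we solve backward from $\Xi$ at $j=J$. In both cases the multipliers are at most $1$, so $\|\Xi_j\|\le\|\Xi\|+2\sum_i\|U_i\|$. Define
\[
Z_j=\Xi_j\cdot Y_j+Y_j\Omega_j,\qquad \Omega_0=0,\qquad \Omega_{j+1}=Y_{j+1}^\top\big(D\Phi_{h_j}(Y_j)[Z_j]+U_j\big).
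\]
Then $\bZ=(Z_j)$ is tangent to $\mathcal P$ and linear in $(\mathbf U,\Xi)$. By \eqref{eq:equiv} and Lemma~\ref{lem:flow}, $\|\Omega_{j+1}\|\le\|\Omega_j\|+\tO(\|\Xi_j\|)+\|U_j\|$. Hence $\|\bZ\|\lesssim\|\mathbf U\|+\|\Xi\|$.

Put $\Xi_j'=e^{h_jA}\Xi_je^{-h_jA}$, whose norm is at most $\|\Xi_{j+1}\|+\|U_j\|$. By construction,
\[
Z_{j+1}-D\Phi_{h_j}(Y_j)[Z_j]-U_j=\Xi_j'\cdot Y_{j+1}-(I-Y_{j+1}Y_{j+1}^\top)D\Phi_{h_j}(Y_j)[Z_j].
\]
By \eqref{eq:equiv}, the right side vanishes if $Y_{j+1}$ is replaced by $\Phi_{h_j}(Y_j)$. These two points differ by $\tO(\eta)$. Using the derivative bound in \eqref{eq:close} as well, we obtain
\[
\|DF[\bZ]-\mathbf U\|\lesssim\eta(\|\mathbf U\|+\|\Xi\|).
\]
With $\Xi=0$, a Neumann series gives the right inverse. Now take $\mathbf U=0$, and take $\Xi$ and $\zeta$ from Lemma~\ref{lem:unstable} applied at $Y_J$. Then $\Xi_J=\Xi$, so $D\hat\xi[\bZ]=\zeta$, while $DF[\bZ]=\tO(\eta)$. The right inverse moves $\bZ$ into the kernel by a correction of size $\tO(\eta)$. The required difference is then at least $0.81-0.19-\tO(\eta)$.
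\end{proof}

\begin{lemma}\label{lem:vol}
A uniformly random $X_0$ stalls at $(J,\mu)$ with probability $\tO(n^3e^{-\gamma\Lambda/2})$.
\end{lemma}
\begin{proof}
\emph{Vector fields.} Regard $\mathcal P$ as a submanifold of $\R^d$, where $d=nk(J+1)\lesssim n$. Let $\mathsf T(\bY)$ be the orthogonal projector onto its tangent space, and let $\mathsf L=DF\,\mathsf T$. By Lemma~\ref{lem:lin} and the second derivative bounds, $\|(\mathsf L\mathsf L^\top)^{-1}\|_2\lesssim1$ on an open neighborhood $\mathcal N$ of $\cS$ in $\mathcal P$ of admissible radius. On $\mathcal N$ define
\[
\mathsf K=\mathsf T-\mathsf L^\top(\mathsf L\mathsf L^\top)^{-1}\mathsf L,\qquad \mathsf Q=\mathsf K\,(D\hat\xi)^\top(2\Pi-I)\,D\hat\xi\;\mathsf K ,
\]
with $\mathsf K=\mathsf T$ if $J=0$. The matrix $\mathsf K$ projects onto the tangent vectors annihilated by $DF$. The symmetric matrix $\mathsf Q$ is smooth, and its derivatives in unit directions have spectral norm $\tO(1)$. By Lemma~\ref{lem:lin}, $\lambda_{\max}(\mathsf Q)\ge2\theta$ on $\cS$ for an admissible $\theta\le1$.

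Choose a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,\theta]$, $\chi=1$ on $[2\theta,\infty)$, and $|\chi'|\le2/\theta$. Let $\bZ^{(i)}$ be the $i$-th column of $\chi(\mathsf Q)$. Each $\bZ=\bZ^{(i)}$ is a smooth tangent vector field on $\mathcal N$, and it satisfies
\begin{equation}\label{eq:cone}
\|\bZ\|\le1,\qquad DF[\bZ]=0,\qquad \|\Pi D\hat\xi[\bZ]\|^2\ge\|(I-\Pi)D\hat\xi[\bZ]\|^2+\theta\|\bZ\|^2 .
\end{equation}
A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $\|D\bZ\|\lesssim\sqrt n$ and $|\operatorname{div}\bZ|\lesssim n^{3/2}$. On $\cS$ we have $\sum_i\|\bZ^{(i)}\|^2\ge1$, so the $d$ sets $\cS_i=\{\bY\in\cS:\|\bZ^{(i)}(\bY)\|\ge d^{-1/2}\}$ cover $\cS$.

Fix $i$ and let $\Gamma_\sigma$ be the flow of $\bZ=\bZ^{(i)}$. We use times $0\le\sigma\le\sigma_0$, where $\sigma_0=\Lambda^{-C}n^{-3/2}$ and $C$ is a large absolute constant. For these times, trajectories that start near $\cS$ stay in $\mathcal N$, and the Jacobian $\exp\int\operatorname{div}\bZ$ of $\Gamma_\sigma$ is at least $\frac12$.

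\emph{Volume.} The map $\bY\mapsto(Y_0,F(\bY))$ is injective, and its derivative is block triangular with identity blocks on the diagonal. It is therefore a volume-preserving system of coordinates on $\mathcal N$. In these coordinates $\Gamma_\sigma$ fixes the second component, by \eqref{eq:cone}. Its Jacobian thus equals the Jacobian of the map it induces on $Y_0$ at a fixed value of $F$. For a subset of $\{F=0\}$, let $\nu$ denote the uniform probability measure of its set of initial points $Y_0$. We have shown that
\begin{equation}\label{eq:jac}
\nu(\Gamma_\sigma\cS_i)\ge\tfrac12\nu(\cS_i)\qquad(0\le\sigma\le\sigma_0).
\end{equation}

\emph{Disjointness.} Suppose $\bY\in\cS_i$ and $\bY'=\Gamma_\sigma\bY\in\cS$, with $0<\sigma\le\sigma_0$. With $\bZ$ and $D\hat\xi$ evaluated at $\bY$,
\[
\bY'-\bY=\sigma\bZ+\tO(\sigma^2\sqrt n),\qquad \Delta_J=\sigma D\hat\xi[\bZ]+\tO(\sigma^2\sqrt n).
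\]
By the choice of $\sigma_0$, both remainders are at most $\frac14\sigma\sqrt{\theta/d}$. By \eqref{eq:cone}, $\|\Pi D\hat\xi[\bZ]\|\ge\sqrt\theta\|\bZ\|\ge\sqrt{\theta/d}$. In the notation of Lemma~\ref{lem:two}, it follows that
\[
a_J\ge\tfrac34\sigma\|\Pi D\hat\xi[\bZ]\|,\qquad b_J\le\tfrac54\sigma\|\Pi D\hat\xi[\bZ]\|\le2a_J,\qquad R_J\le2\sigma\|\bZ\|\le3\theta^{-1/2}a_J .
\]
That lemma now forces $\sigma<\sigma_1:=3\sqrt{d/\theta}\,e^{-\gamma\Lambda/2}$. Consequently the sets $\Gamma_{q\sigma_1}\cS_i$, for integers $0\le q\le\sigma_0/\sigma_1$, are pairwise disjoint. So are their sets of initial points, because $Y_0$ determines a point of $\{F=0\}$. By \eqref{eq:jac}, $\nu(\cS_i)\le2\sigma_1/\sigma_0\lesssim n^2e^{-\gamma\Lambda/2}$. Summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Lemma~\ref{lem:stall} involves $\tO(1)$ pairs $(J,\mu)$. By Lemma~\ref{lem:vol}, its second alternative has probability at most $\Lambda^Cn^3e^{-\gamma\Lambda/2}$, where $C$ does not depend on $C_1$. Put $x=nT/\varphi\ge2$. Then $\Lambda\le2C_1x^2$ and $e^{-\gamma\Lambda/2}\le x^{-C_1/20000}$, so this probability is at most $\varphi/2$ for large $C_1$. Taking \eqref{eq:good} into account, the first alternative holds with probability at least $1-\varphi$. We assume it from now on.

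Summing \eqref{eq:energy} over all windows gives $\alpha\sum_{t<T}(f^*-f(X_t))\le5N\le\Lambda^7$, which is (i).

For (ii), assume $s_0\le S$ and define $z(X)=\|(I-vv^\top)\xi(X)\|/|v^\top\xi(X)|$. In terms of the principal angles between $X$ and $V$, we have $z^2=\prod_i(1+\tan^2\theta_i)-1\ge\Theta$. Also $z(\Phi_\sigma X)\le e^{-\sigma\tau}z(X)$. The first phase with $h\tau\ge3$ has $h\tau<6$, so it ends before step $12\Lambda^6/(\alpha\tau)\le s_0m$. At its end, $0.99^2\le\psi_h^2\le(v^\top\xi)^2+e^{-6}$, which gives $z\le0.2$.

Since $\psi_T\ge|v^\top\xi|$, the set $\{z\le1\}$ lies in $\cD_T$. We may therefore apply Lemma~\ref{lem:epoch} with $h=T$ on this set. The function $z$ is $\tO(1)$-Lipschitz on $\{z\le2\}$. Applying case (I) up to the end of the current epoch, and then case (II), gives $z(X_{s_0m})\le\frac12$.

If $z(X)\le1$, then \eqref{eq:proc} provides a fixed point $VO\in\cD_T$ of the flow with $\|X-VO\|\le\sqrt2\,z(X)$. The Lipschitz bound for $\partial_\sigma\Phi_\sigma$ gives $\ell_\delta(X)\lesssim z(X)$ for $\delta\le2T$. By case (II) and \eqref{eq:cond}, whenever $z(X_{sm})\le1$ and $s+q\le S$,
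\[
z(X_{(s+q)m})\le\big(e^{-\alpha\tau mq}+\tO(\eta)\big)z(X_{sm})\le\big(e^{-\alpha\tau mq}+\beta/2\big)z(X_{sm}).
\]
The factor is at most $\beta$ for $q=s_1$, and at most $2$ for every $q$. Hence $z(X_{sm})\le\beta^{\lfloor(s-s_0)/s_1\rfloor}$ for $s_0\le s\le S$, which proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
This proof uses only \eqref{eq:proc} from the preceding appendices. Here $C$ denotes absolute constants, and $\eta=\alpha\sqrt m$ is small.

\paragraph{One iteration.} Put $Z(X)=V_\perp^\top X(V^\top X)^{-1}$ and $Z_t=Z(X_t)$. Then $\|Z\|^2=\sum\tan^2\theta_i\ge\Theta$, and $\Theta(X_0)\le\frac12$ implies $\|Z_0\|\le1$. Let $\cL Z=ZV^\top AV-V_\perp^\top AV_\perp Z$. This operator is symmetric, with spectrum in $[\tau,2]$. Put $Q=I-\alpha\cL$.

The matrix $R=V_\perp^\top-Z(X)V^\top$ satisfies $RX=0$ and $RR^\top\succeq I$, so $\|RU\|\ge\|(I-XX^\top)U\|$ for all $U$. With $Z=Z(X)$ and $\tilde Z=Z(\tX)$, direct computation gives
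\begin{gather*}
Z(\pi(X+U))-Z=RU\,(V^\top(X+U))^{-1},\\
RG(X)=-(\cL Z)V^\top X,\qquad R\tX=(\tilde Z-Z)V^\top\tX .
\end{gather*}
Thus $\|G(X)\|\le\|\cL Z\|$. By \eqref{eq:proc}, the aligned snapshot satisfies $\|X-\tX B\|\le\sqrt2\|Z-\tilde Z\|$, so $\|W\|\le C\|Z-\tilde Z\|$. Let $t^*$ be the first time with $\|Z_t\|>2$. For $t<t^*$ we have $\|R\|_2,\|(V^\top X_t)^{-1}\|_2\le\sqrt5$, and therefore
\begin{equation}\label{eq:lin}
\begin{gathered}
Z_{t+1}=QZ_t+\alpha N_t+r_t,\\
\|N_t\|\le C\|Z_t-\tilde Z\|,\qquad \|r_t\|\le C\alpha^2\big(\|\cL Z_t\|^2+\|Z_t-\tilde Z\|^2\big),
\end{gathered}
\end{equation}
where $N_t=RW(V^\top X_t)^{-1}$ has conditional mean zero. From time $t^*$ on, redefine the process by setting $N_t=r_t=0$. Then \eqref{eq:lin} and $\|Z_t\|\le3$ hold at all times.

\paragraph{One epoch.} Condition on the start of an epoch and count time from there. Put
\[
\delta=\|\tilde Z\|^2-\|Q^m\tilde Z\|^2,\qquad D_t=Z_t-Q^t\tilde Z,\qquad D=\max_{t\le m}\E\|D_t\|^2 .
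\]
Diagonalizing $\cL$ shows that $\|Q^t\tilde Z-\tilde Z\|^2\le\delta$ for $t\le m$, and that $\alpha\sum_{t<m}\|\cL Q^t\tilde Z\|^2\le2\delta$. Hence
\[
\alpha^2\sum_{t<m}\E\|Z_t-\tilde Z\|^2\le2\eta^2(\delta+D),\qquad \E\sum_{t<m}\|r_t\|\le C\alpha\delta+C\eta^2(\delta+D).
\]
Also $\sum_{t<m}\|r_t\|\le C\eta^2$ surely. Since $D_t=\sum_{u<t}Q^{t-1-u}(\alpha N_u+r_u)$, orthogonality of martingale differences gives
\[
D\le2\alpha^2\sum_{t<m}\E\|N_t\|^2+2\E\Big(\sum_{t<m}\|r_t\|\Big)^2\le C\eta^2(\delta+D).
\]
So $D\le C\eta^2\delta$, and
\begin{equation}\label{eq:contract}
\E\|Z_m\|^2\le\|Q^m\tilde Z\|^2+6\,\E\sum_{t<m}\|r_t\|+D\le\|\tilde Z\|^2-(1-C_3\eta)\delta .
\end{equation}

\paragraph{One run.} We have $\delta\ge(1-e^{-2\alpha\tau m})\|\tilde Z\|^2$. By \eqref{eq:contract}, $\varrho^{-s}\|Z_{sm}\|^2$ is a nonnegative supermartingale that starts at a value at most $1$. It stays below $2/\varphi$ with probability at least $1-\varphi/2$.

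It remains to bound $\Pr(t^*<\infty)$. By \eqref{eq:contract}, the expected sum of the $\delta$'s over all epochs is at most $2$. So $\alpha^2\E\sum_{t\ge0}\|Z_t-\tilde Z\|^2\le C\eta^2$, where $\tilde Z$ denotes the current snapshot. Using \eqref{eq:lin} and $\|Z\|^2-\|QZ\|^2\ge\frac\alpha2\|\cL Z\|^2$, we get
\[
\|Z_{t+1}\|^2\le\|Z_t\|^2+2\alpha\langle QZ_t,N_t\rangle+C\alpha^2\|Z_t-\tilde Z\|^2 .
\]
For $\|Z_t\|^2$ to exceed $4$, either the martingale formed by the middle terms or the sum of the last terms must exceed $1$. By the inequalities of Doob and Markov, this has probability at most $C\eta^2$, which is at most $\varphi/2$ for large $C_3$. On the event $t^*=\infty$ the modified process is the original one, and the theorem follows.\hfill$\square$

\end{document}
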